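# On the Superlinear Convergence of MINRES under Repeated Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract** A two-sided bound is given for the residual norms of MINRES restarted with an arbitrary sequence of cycle lengths. The matrix is symmetric, nonsingular and possibly indefinite, its eigenvalues are simple, and the initial residual is Gaussian. With high probability, every restarted convergence curve is obtained by reusing the reduction factors of the unrestarted curve, according to a combinatorial rule that depends only on the cycle lengths. For a fixed failure probability, the rule is exact up to a power of the ratio between the diameter and the smallest gap of the spectrum, origin included. The exponent is $O(4^\ell)$ for $\ell$ cycles. To this accuracy, the best rate with cycles of length at most $m$ is obtained by alternating $m$ with one other length. Moreover, adding a restart to a schedule can make the final residual exponentially smaller.

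## 1 Introduction

The MINRES method of Paige and Saunders [14] solves a linear system

$$Ax=b, \tag{1.1}$$

with $A$ real symmetric of order $n$, by minimizing the residual over growing Krylov subspaces. Simoncini and Szyld [17] explain its superlinear convergence by comparing it with a second process, started from the current residual after one eigencomponent is removed. In their first example they also restart from the residual of step 70 itself, and observe that the new run has the faster rate which the old one had acquired.

A residual therefore remembers something of the Krylov subspace that produced it. We ask how this memory evolves when the method is restarted again and again, at arbitrary times. *Does the unrestarted convergence curve determine all the restarted ones?*

For a Gaussian initial residual, a polynomially separated simple spectrum and a bounded number of restarts, it does so with high probability, up to polynomial factors. Number the steps of the unrestarted run $1,2,3,\dots$, and attach to each a switch, initially off. A cycle first repeats the steps whose switch is on, from the highest down. It then takes the other steps, from the lowest up. Each step it takes has its switch flipped. For instance, cycles of lengths $5,2,6,4$ take the steps

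$$1,2,3,4,5\;\mid\;5,4\;\mid\;3,2,1,4,5,6\;\mid\;6,5,4,1 .$$

Theorem 1 states that a cycle reduces the residual by about the product of the reduction factors of its steps. The error bound grows geometrically with the number of cycles, so the result describes a moderate number of long cycles.

Section 2 sets up the notation and some discrete potential theory, and Section 3 discusses earlier results. Section 4 contains the theorem, the optimal schedule, and examples. All statements refer to exact arithmetic.

## 2 Review and preliminaries

Let $n\ge2$, and let $A$ be nonsingular with simple eigenvalues $\lambda_1<\dots<\lambda_n$. We work in an orthonormal eigenbasis $e_1,\dots,e_n$, so that $A$ is diagonal. Put $\lambda_0=0$ and

$$D=\max_{0\le i<k\le n}|\lambda_i-\lambda_k|,\qquad \delta=\min_{0\le i<k\le n}|\lambda_i-\lambda_k|,\qquad \chi=\frac{16D}{\delta}\ge16n .$$

Let $\mathcal K_m=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$, and let $\Pi$ be the orthogonal projector onto $A\mathcal K_m$. After $m$ steps from the initial residual $v$, MINRES has the residual $r=(I-\Pi)v$. Equivalently, $r=p(A)v$, where $p$ minimizes $\|p(A)v\|$ among polynomials of degree at most $m$ with $p(0)=1$. The zeros of $p$ are the harmonic Ritz values.

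For the unrestarted residuals $r_0,r_1,\dots,r_{n-1}$ we write

$$\rho_k=\frac{\|r_k\|}{\|r_{k-1}\|},\qquad h_k=\log\frac{\|r_0\|}{\|r_k\|}.$$

A *schedule* is a sequence $(m_1,\dots,m_\ell)$ of integers in $[1,n-1]$. It produces $r^{(0)}=r_0,r^{(1)},\dots,r^{(\ell)}$, where $r^{(c)}$ is the residual after $m_c$ steps from $r^{(c-1)}$. Intervals of indices are understood to contain only integers.

We need a finite-dimensional version of the constrained equilibrium problem of Rakhmanov [15]. Define a matrix $G$, indexed by $0,\dots,n$, by

$$G_{ik}=\log\frac{D}{|\lambda_i-\lambda_k|}\quad(i\ne k),\qquad G_{ii}=\log\chi .$$

The diagonal is chosen so that a maximum principle holds exactly.

**Lemma 1.** *Let $q\in\mathbb R^{n+1}$ be nonzero, with $\sum_i q_i\ge0$. Then $q_i>0$ at every index $i$ at which $Gq$ attains its maximum.*

*Proof.* Let $a=\delta/4$ and

$$u(z)=\sum_k q_k\log\frac{D}{\max\{|z-\lambda_k|,a\}},\qquad z\in\mathbb C .$$

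This function is continuous and bounded above. It is subharmonic off the circles $|z-\lambda_k|=a$ with $q_k>0$. By the maximum principle on the Riemann sphere, $M=\sup u$ is attained at a point $z_*$ of one of these circles, say the $k$th.

On the disc $|z-\lambda_k|\le3a$, consider the harmonic function

$$f(z)=M-q_k\log\frac D{3a}-\sum_{l\ne k}q_l\log\frac D{|z-\lambda_l|}.$$

It equals $M-u$ on the boundary, so it is nonnegative. Since $f(z_*)=q_k\log3$, Harnack's inequality gives $f(\lambda_k)\le2q_k\log3$. Hence

$$(Gq)_k\ge M-q_k\log(12D/\delta)+q_k\log\chi>M .$$

If $q_i\le0$, on the other hand, then $(Gq)_i=u(\lambda_i)+q_i\log4\le M$. □

The next construction is modeled on the integral formula of Buyarov and Rakhmanov [6], as used in [4].

**Lemma 2.** *There are nonnegative vectors $\omega_k,g_k$, $k=1,\dots,n$, with entries indexed by $0,\dots,n$, such that:*

*(a) $\omega_k(0)=0$, the entries of $\omega_k$ sum to one, and $\sum_k\omega_k(i)=1$ for $i\ge1$;*

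*(b) $G\omega_k+g_k$ is a constant vector;*

*(c) $g_k(i)\,\omega_l(i)=0$ whenever $k<l$;*

*(d) some index $i_*$ has $\omega_k(i_*)>0$ and $g_k(i_*)=0$ for all $k$;*

*(e) the numbers $\alpha_k=g_k(0)$ are nondecreasing in $k$.*

*Proof.* For nonempty $S\subset[1,n]$, we seek a vector $\omega^S$ supported on $S$, with sum one, such that $G\omega^S$ equals a constant $\beta^S$ on $S$. This is a square linear system for $(\omega^S,\beta^S)$.

Suppose that $q\ne0$ is supported on $S$, has nonnegative sum, and has $Gq$ constant on $S$. By Lemma 1, the maximum of $Gq$ is attained in $S$, hence everywhere on $S$, and so $q>0$ on $S$. In particular the homogeneous system has only the zero solution. Thus $\omega^S$ exists and is positive on $S$, and $g^S=\beta^S\mathbf 1-G\omega^S$ is nonnegative and vanishes on $S$.

If $\emptyset\ne S'\subsetneq S$, then $\omega^{S'}-\omega^S$ has sum zero and can be positive only on $S'$. By Lemma 1, $g^S-g^{S'}$ attains its maximum on $S'$, where it vanishes. Hence $g^S\le g^{S'}$.

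Now start from the zero vector with $S=[1,n]$, and move with velocity $\omega^S$. Whenever entries reach the value one, remove their indices from $S$. This gives a decreasing, piecewise constant family $S(t)$. The sum of the entries at time $t$ is $t$, so the process ends at $t=n$. Set

$$\omega_k=\int_{k-1}^k\omega^{S(t)}\,dt,\qquad g_k=\int_{k-1}^k g^{S(t)}\,dt .$$

Properties (a), (b) and (e) follow at once. If $\omega_l(i)>0$, then $i\in S(t)$ for all $t\le l-1$, which gives (c). For (d), take an index that is removed last. □

For a set $U\subset[1,n]$, we write $\omega_U$, $g_U$ and $\alpha_U$ for the sums of $\omega_k$, $g_k$ and $\alpha_k$ over $k\in U$.

## 3 Known bounds for the residual norm

The bound in [17] has the form $\|r_{m+j}\|\le F_m\|\bar r_j\|$. Here $\bar r_j$ is the residual after $j$ steps from $r_m$ with one eigencomponent removed, and $F_m$ is near one when a harmonic Ritz value is near the corresponding eigenvalue. It extends a result of van der Sluis and van der Vorst [18] for Conjugate Gradients (CG).

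Beckermann and Kuijlaars [4] describe superlinear CG convergence for sequences of matrices by an integral of Green functions. In [5] they incorporate the starting vector as an external field, an idea we use below. Beckermann and Helart [3] prove a corresponding upper bound for a single matrix, for a class of eigenvalue distributions. These papers treat one uninterrupted run.

For a constant restart length and a normal matrix, Vecharynski and Langou [19] show that no cycle has a better reduction factor than its predecessor. The underlying orthogonality also gives, for a schedule $(m,j)$ with $j\le m$,

$$\|r_m\|^2=r_{m-j}^T\,r^{(2)}\le\|r_{m-j}\|\,\|r^{(2)}\| .$$

This is one half of the simplest restarted case of our rule. The long-time behavior of the residual directions at constant restart length is the subject of Forsythe's conjecture [10], resolved by Colbrook, Stepaniants and Townsend [7].

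Baker, Jessup and Manteuffel [2] observed that restarted residuals tend to alternate in direction. Baker, Jessup and Kolev [1] found experimentally that varying the restart length helps, and gave a heuristic explanation based on the symmetric case. For nonsymmetric matrices, shorter cycles can outperform longer ones [9], and nearly any restarted curve can occur with any spectrum [8]. We are not aware of an earlier two-sided description of the curve produced by a general schedule.

The obstacle to iterating the one-run theory is that it must predict the individual eigencomponents of each residual, from below as well as from above. A harmonic Ritz value may fall on an eigenvalue by accident and erase a component. One must show that near-accidents are unlikely in every cycle, although randomness enters only once.

## 4 A new two-sided bound

We first state the rule formally. Let $U_0=\emptyset$. Given $U_{c-1}\subset[1,n-1]$, list its elements in decreasing order, followed by the other elements of $[1,n-1]$ in increasing order. Put

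$$T_c=\{\text{the first }m_c\text{ entries of the list}\},\qquad U_c=U_{c-1}\,\triangle\,T_c, \tag{4.1}$$

where $\triangle$ is the symmetric difference. These sets depend only on the schedule.

**Theorem 1.** *Let $A$ be symmetric and nonsingular with simple eigenvalues, let $r_0$ be a standard Gaussian vector, and let $0<\eta<1$. Put $Y=\log(\chi/\eta)$. With probability at least $1-\eta$, simultaneously for all schedules and all their cycles $c$,*

$$\Bigl|\,\log\frac{\|r^{(c)}\|}{\|r^{(c-1)}\|}-\sum_{k\in T_c}\log\rho_k\Bigr|\le5\cdot4^c\,Y. \tag{4.2}$$

*In particular, $\|r^{(\ell)}\|/\|r_0\|$ and $\prod_{c\le\ell}\prod_{k\in T_c}\rho_k$ differ by a factor of at most $(\chi/\eta)^{7\cdot4^\ell}$.*

Since all schedules are covered at once, the lengths may be chosen adaptively. Residuals inside a cycle are covered too, by shortening the last cycle.

The proof shows that $U_c$ is recorded in the sizes of the entries of $r^{(c)}$. We say that $v$ has *profile* $(U,\Gamma)$ if, for some $\tau>0$,

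$$\Gamma^{-1}\le\tau\,|v_i|\,e^{g_U(i)}\le1,\qquad i=1,\dots,n .$$

If the residual $r=(I-\Pi)v$ of a cycle has no zero entry, we put $R=\operatorname{diag}(r)$ and

$$J=I-2R^{-1}\Pi R,\qquad\text{so that}\qquad J^2=I. \tag{4.3}$$

The norm $\|J\|_\infty$ is the maximum absolute row sum. In the proofs of the next two lemmas, subscripts on the one-cycle vectors $v$ and $r$ denote entries.

**Lemma 3.** *Let $v$ have profile $(U,\Gamma)$, where $U\subset[1,n-1]$. Let $r$ be the residual after $m$ steps from $v$, $1\le m\le n-1$, and let $T$ and $U'=U\triangle T$ be given by the rule (4.1). Then*

$$\Bigl|\log\frac{\|r\|}{\|v\|}+\alpha_T\Bigr|\le\log(\Gamma\chi^3). \tag{4.4}$$

*If $r$ has no zero entry, then it has profile $(U',\|J\|_\infty\Gamma^4\chi^{16})$.*

*Proof.* Scale $v$ so that $\tau=1$. By Lemma 2(d), $\Gamma^{-1}\le\|v\|\le\sqrt n$.

*Step 1: choosing $m$ eigenvalues.* Put $\xi=\omega_T$ and $W=g_U-g_T$. The entries of $\xi$ lie in $[0,1]$ and sum to $m$. For $i\ge1$, Lemma 2(a) and (c) give the following.

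- If $T\subset U$, then $W=g_{U'}$, and all elements of $U'$ are smaller than those of $T$. Hence $W_i>0$ implies $\xi_i=0$.
- Otherwise $T\supset U$ and $W=-g_{U'}$, and all elements of $U'$ are smaller than those of $[1,n]\setminus T$. Hence $W_i<0$ implies $\xi_i=1$.

In both cases $|W|=g_{U'}$.

We round $\xi$ by cutting it into unit masses, as is customary in discretizing potentials [16, §VI.4]. Let $X_i=\xi_1+\dots+\xi_i$, $s_0=0$, and $s_i=\lfloor X_i\rfloor-\lfloor X_{i-1}\rfloor\in\{0,1\}$. Then $s_i=\xi_i$ whenever $\xi_i\in\{0,1\}$. The set $Z=\{i:s_i=1\}$ has $m$ elements. We have $W\le0$ on $Z$, and $W\ge0$ on $Z'=[1,n]\setminus Z$.

The set of indices with $0<\xi_i<1$ contains $i_*$. On this set $W=0$, and $s$ and $\xi$ have the same sum. Therefore *each of $Z$ and $Z'$ contains an index at which $W=0$.*

Summation by parts gives, for $0\le i\le n$,

$$(G(\xi-s))_i=\sum_{k=1}^{n-1}(X_k-\lfloor X_k\rfloor)(G_{ik}-G_{i,k+1}).$$

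The sequence $G_{i1},\dots,G_{in}$ is unimodal with values in $[0,\log\chi]$, so this sum has modulus at most $\log\chi$. Write $G\xi=\beta\mathbf 1-g_T$, and put $a_0=e^{\beta-(Gs)_0}$ and $a_i=|v_i|e^{\beta-(Gs)_i}$ for $i\ge1$. Then

$$\chi^{-1}\le a_0e^{-\alpha_T}\le\chi,\qquad(\Gamma\chi)^{-1}\le a_ie^{W_i}\le\chi. \tag{4.5}$$

*Step 2: a basis of $A\mathcal K_m$.* In this step and the next, $i\in Z$ and $k\in Z'$. The vector $f=\prod_{l\in Z}(I-A/\lambda_l)v$ vanishes on $Z$, and

$$|f_k|=a_k/a_0\le\chi^2e^{-\alpha_T-|W_k|}. \tag{4.6}$$

The vectors

$$u^{(i)}=\frac{A}{v_i\lambda_i}\prod_{l\in Z\setminus\{i\}}\frac{A-\lambda_lI}{\lambda_i-\lambda_l}\;v=e_i+\sum_{k\in Z'}C_{ki}e_k$$

form a basis of $A\mathcal K_m$. The vectors $w^{(k)}=e_k-\sum_{i\in Z}C_{ki}e_i$ are orthogonal to this space. By the definition of $G$,

$$|C_{ki}|=\frac{a_k}{a_i}\cdot\frac{D|\lambda_k|}{\chi|\lambda_i||\lambda_k-\lambda_i|}.$$

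The last factor lies in $[\chi^{-2},1]$; for the upper bound use $|\lambda_k|\le|\lambda_i|+|\lambda_k-\lambda_i|$. Thus

$$\Gamma^{-1}\chi^{-4}\le|C_{ki}|\,e^{|W_k|+|W_i|}\le\Gamma\chi^2. \tag{4.7}$$

All $u^{(i)}$ and $w^{(k)}$ therefore have norm at most $\mu=\sqrt n\,\Gamma\chi^2$. Since $r\perp A\mathcal K_m$ and $r-f\in A\mathcal K_m$,

$$r_i=-\sum_{k\in Z'}C_{ki}r_k,\qquad r_k=f_k+\sum_{i\in Z}C_{ki}r_i. \tag{4.8}$$

*Step 3: the norm, and upper bounds for the entries.* Choose $k\in Z'$ with $W_k=0$. By (4.8), $r^Tw^{(k)}/f_k=1$. The nonzero entries of $w^{(k)}/f_k$ are bounded in modulus by $a_0/a_k$ or $a_0/a_i$, hence by $\Gamma\chi^2e^{\alpha_T}$. Together with (4.6), this gives

$$\mu^{-1}e^{-\alpha_T}\le\|r\|\le\|f\|\le\sqrt n\,\chi^2e^{-\alpha_T}.$$

The bounds on $\|v\|$ and $n\le\chi$ now yield (4.4). Inserting (4.6), (4.7) and $e^{-\alpha_T}\le\mu\|r\|$ into (4.8), we also obtain

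$$|r_l|\le2\chi^2\mu\,e^{-|W_l|}\|r\|,\qquad l=1,\dots,n. \tag{4.9}$$

*Step 4: lower bounds for the entries.* Let $B=\|J\|_\infty$. By (4.3), $B\ge1$ and $\|R^{-1}\Pi R\|_\infty\le B$. Since $\mathcal K_m\subset\operatorname{span}\{v\}+A\mathcal K_m$, we have

$$(I-\Pi)A^{-1}\Pi=ry^T,\qquad y=\frac{\Pi A^{-1}r}{\|r\|^2},\qquad |y_l|\le\frac{B|r_l|}{\delta\|r\|^2}.$$

Subtracting the transpose gives $A^{-1}\Pi-\Pi A^{-1}=ry^T-yr^T$. For $j\ne l$ we have $|\lambda_l^{-1}-\lambda_j^{-1}|\ge\delta/D^2$, and so $|\Pi_{lj}|\le B\chi^2|r_lr_j|/\|r\|^2$. Consequently,

$$\Pi_{ll}(1-\Pi_{ll})=\sum_{j\ne l}\Pi_{lj}^2\le B^2\chi^4\frac{r_l^2}{\|r\|^2}. \tag{4.10}$$

By Step 1 we can choose $i\in Z$ and $k\in Z'$ so that one of them is $l$ and $W$ vanishes at the other. Since $u^{(i)}$ is in the range of $\Pi$ and $w^{(k)}$ is in its kernel,

$$\sqrt{\Pi_{ll}(1-\Pi_{ll})}\ge\frac{|u^{(i)}_l|\,|w^{(k)}_l|}{\mu^2}=\frac{|C_{ki}|}{\mu^2}\ge\frac{e^{-|W_l|}}{\Gamma\chi^4\mu^2}.$$

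With (4.10), this gives $|r_l|\ge e^{-|W_l|}\|r\|/(B\Gamma\chi^6\mu^2)$. The ratio of the upper bound (4.9) to this lower bound is $2n^{3/2}B\Gamma^4\chi^{14}\le B\Gamma^4\chi^{16}$. As $|W|=g_{U'}$, the lemma follows. □

It remains to bound $J$. This matrix turns out to be the Jacobian of a cycle in logarithmic coordinates. The Jacobian of several consecutive cycles can be bounded using only their algebraic degree, and $J^2=I$ then recovers the individual factors.

**Lemma 4.** *Under the hypotheses of Theorem 1, the following holds with probability at least $1-\eta/2$. For every schedule and every cycle $c$, the vector $r^{(c)}$ has no zero entry, and the matrix (4.3) of that cycle satisfies $\log\|J_c\|_\infty\le6(2^c-1)Y$.*

*Proof.* Consider one cycle of length $m$ from a vector $v$ without zero entries, and let $V=[Av,\dots,A^mv]$. Then $r=P(v)/Q(v)$, where $Q=\det(V^TV)>0$ is homogeneous of degree $2m$ and the entries of $P$ are homogeneous polynomials of degree $2m+1$.

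No entry $P_i$ vanishes identically. Indeed, take $v$ supported on exactly $m+1$ indices including $i$, so that still $Q(v)>0$. If $r_i=0$, then orthogonality to $A\mathcal K_m$ and interpolation at the other $m$ eigenvalues force $r=0$. This is impossible, since the residual polynomial has at most $m$ zeros.

The residual polynomial satisfies $\sum_iv_i^2p(\lambda_i)\phi(\lambda_i)=0$ for every $\phi$ of degree at most $m$ with $\phi(0)=0$. Apply $v_l\,\partial/\partial v_l$, denoted by a dot. As $\dot p(0)=0$, we find $\dot p(A)v=-2r_l\Pi e_l$, and hence $\dot r=r_l(I-2\Pi)e_l$. Wherever $v$ and $r$ have no zero entries, it follows that

$$\frac{\partial\log|r_i|}{\partial\log|v_l|}=J_{il}.$$

By (4.3), the map $v\mapsto r$ is a local diffeomorphism on an open set of full measure, so preimages of null sets are null. There are countably many schedules. By induction, almost surely no $r^{(c)}$ has a zero entry.

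Let $\gamma_1,\dots,\gamma_n$ be the entries of the initial residual. Substituting $v=P'/Q'$ into one cycle gives $r=P(P')/(Q'\,Q(P'))$. Thus the entries of $r^{(c)}$ are quotients of polynomials in $\gamma$ with a common denominator. These $n+1$ polynomials have degree at most $d=(2n)^c$ and are almost surely nonzero at $\gamma$.

By the chain rule, each entry of $M_c=J_c\cdots J_1$ is a difference of two expressions of the form

$$\frac{\gamma_l}{H}\frac{\partial H}{\partial\gamma_l}=\sum_\zeta\frac{\gamma_l}{\gamma_l-\zeta}.$$

Here $H$ is one of these polynomials, and $\zeta$ runs over its at most $d$ complex zeros in the variable $\gamma_l$. The zeros depend only on the other variables.

Let $0<\varepsilon\le1/2$. The inequality $|\gamma_l-\zeta|\le\varepsilon|\gamma_l|$ confines $\log|\gamma_l|$ to an interval of length $\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon$. The density of $\log|\gamma_l|$ is at most $\sqrt{2/(\pi e)}<1/2$. Given the other variables, the inequality therefore has probability at most $2\varepsilon$.

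Take $\varepsilon=\eta/(8n^2d^2)$. There are fewer than $n^c$ schedules with $c$ cycles, and each involves at most $2n$ polynomials and $n$ variables. The probability that any of these inequalities holds is at most $4n^{c+2}d\varepsilon=\eta2^{-c-1}$. Summing over $c$, with probability at least $1-\eta/2$ we always have

$$\|M_c\|_\infty\le2nd/\varepsilon=2(2n)^{3c+3}/\eta\le e^{6cY}.$$

Each $J_j$ is its own inverse, so $J_c=M_cJ_1\cdots J_{c-1}$. Hence

$$\log\|J_c\|_\infty\le6cY+\sum_{j<c}\log\|J_j\|_\infty,$$

and the bound follows by induction. □

*Proof of Theorem 1.* With probability at least $1-\eta/2$, all entries of $r_0$ have modulus between $\eta/(4n)$ and $4n/\eta$. Assume this event and that of Lemma 4. Then $r_0$ has profile $(\emptyset,\Gamma_0)$ with $\log\Gamma_0\le2Y$. By (4.4),

$$|h_t-\alpha_{[1,t]}|\le5Y,\qquad 0\le t\le n-1. \tag{4.11}$$

By Lemmas 3 and 4, $r^{(c)}$ has profile $(U_c,\Gamma_c)$, where

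$$\log\Gamma_c\le4\log\Gamma_{c-1}+(6\cdot2^c+10)Y.$$

Dividing by $4^c$ and summing gives $4^{-c}\log\Gamma_c\le(2+6+10/3)Y\le12Y$. So (4.4) yields

$$\Bigl|\log\frac{\|r^{(c)}\|}{\|r^{(c-1)}\|}+\alpha_{T_c}\Bigr|\le(3\cdot4^c+3)Y. \tag{4.12}$$

Finally, $T_c$ equals $U_{c-1}\setminus[1,t_c]$ or $U_{c-1}\cup[1,t_c]$ for some $t_c\in[0,n-1]$. By induction, the indicator functions of $T_c$ and $U_c$ on the positive integers can jump only just after $t_1,\dots,t_c$. The indicator of $T_c$ is therefore a sum, with signs, of at most $c$ indicators of intervals $[1,t]$. By (4.11),

$$\Bigl|\alpha_{T_c}+\sum_{k\in T_c}\log\rho_k\Bigr|\le5cY.$$

Since $3+5c\le2\cdot4^c$, this and (4.12) prove (4.2). Summation over $c$ gives the last assertion. □

If $\chi/\eta$ is bounded by a power of $n$, the total logarithmic error is $o(n)$ for up to $(1-\epsilon)\log_4n$ cycles, for any fixed $\epsilon>0$. The main terms can be of order $n$, as in Example 1 below. The constants are too large for numerical prediction at ordinary tolerances, and we do not know whether their growth with $c$ is necessary.

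For positive definite $A$, the theorem also holds for the energy norms of the CG errors, with $6$ in place of $5$ in (4.2). These are the MINRES residual norms for the starting vector $A^{-1/2}r_0$; see, e.g., [11]. This scaling leaves the proof of Lemma 4 unchanged and multiplies $\Gamma_0$ by at most $\sqrt\chi$.

For a single restart after $m$ steps, the list in (4.1) is $m,m-1,\dots,1,m+1,m+2,\dots$. Within the accuracy of the theorem, the new run begins at the acquired rate, loses it, and after $m$ steps resumes the original curve where it was interrupted. The comparison process of [17] behaves in the same way. Indeed, if $\hat r_j$ is the residual for the schedule $(m,j)$, then

$$\chi^{-1}\|\hat r_{j+1}\|\le\|\bar r_j\|\le\|\hat r_j\|.$$

The first inequality follows by spending one linear factor on the removed eigenvalue, and the second by minimality.

With more cycles, the rule tells us how to restart when the cycle length is limited.

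**Corollary 1.** *Under the hypotheses of Theorem 1, let $1\le m\le n-1$ and*

$$\sigma_m=\max_{1\le j\le m}\frac{2h_m-h_{m-j}}{m+j},$$

*with the maximum attained at $j_*$. With probability at least $1-\eta$, every schedule with $\ell$ cycles of length at most $m$, and $N$ steps in all, satisfies*

$$\log\frac{\|r_0\|}{\|r^{(\ell)}\|}\le N\sigma_m+8\cdot4^\ell\,Y.$$

*On the same event, for even $\ell$, the schedule $(m,j_*,m,j_*,\dots)$ satisfies*

$$\log\frac{\|r_0\|}{\|r^{(\ell)}\|}\ge N\sigma_m-7\cdot4^\ell\,Y .$$

*Proof.* We work on the event used in the proof of Theorem 1. For the schedule $(m,j,m,j,\dots)$, the sets $U_c$ run periodically through $[1,m]$, $[1,m-j]$, $[m-j+1,m]$, $\emptyset$. The sets $T_c$ alternate between $[1,m]$ and $[m-j+1,m]$. Theorem 1 gives the second inequality.

For any schedule with lengths at most $m$, all $T_c$ and $U_c$ lie in $[1,m]$. Let $N_k$ be the number of cycles with $k\in T_c$. An index $l$ alternately enters and leaves $U_c$, so it enters at least $N_l/2$ times. Whenever it enters, every $k<l$ belongs to $T_c$. Therefore

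$$N_l\le2N_k\qquad\text{for }k<l .$$

Define $\bar\sigma$ like $\sigma_m$, with $\alpha_{[1,t]}$ in place of $h_t$. Allowing $j=0$ does not change this maximum, since $j=0$ and $j=m$ give the same value. By Lemma 2(e), $\bar\sigma\ge\alpha_1$, and the indices $k\le m$ with $\alpha_k>\bar\sigma$ form an interval $[m-j+1,m]$ with $0\le j<m$. With $N_*=\min_{k\le m-j}N_k$, we obtain

$$\sum_{k=1}^mN_k(\alpha_k-\bar\sigma)\le N_*\Bigl(\sum_{k=1}^{m-j}(\alpha_k-\bar\sigma)+2\sum_{k=m-j+1}^m(\alpha_k-\bar\sigma)\Bigr)\le0 .$$

Thus $\sum_c\alpha_{T_c}\le N\bar\sigma$. By (4.11) and $N\le\ell m$, we have $N\bar\sigma\le N\sigma_m+15\ell Y$. Adding the errors in (4.12) gives a total of at most $(4^{\ell+1}-4+18\ell)Y\le8\cdot4^\ell Y$. □

The rule assigns to the constant schedule $(m,m,\dots)$ the rate $h_m/m$, and $h_m/m\le\sigma_m\le2h_m/m$. Varying the lengths improves on this rate exactly when $h_k/k<h_m/m$ for some $1\le k<m$, that is, when the unrestarted run has accelerated. In the regime considered here, this gives a quantitative explanation of the kind of gain reported in [1].

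*Example 1.* Let $n=2\nu$, and let $A$ have the eigenvalues $\pm\sqrt1,\dots,\pm\sqrt\nu$. Then $\chi\le32n$. For $r_0=\mathbf 1$ the residual polynomials are even, and the problem reduces to the points $1,\dots,\nu$ with equal weights; cf. [4], [13].

Put $B_i=\prod_{l=1}^i\frac{\nu+l}{\nu-l}$. The orthogonal polynomials for these points are the Hahn polynomials $Q_i(t-1;0,0,\nu-1)$, with squared norms $\nu B_i/(2i+1)$ [12, §9.5]. Their values at $t=0$ are $B_i$, by the Chu–Vandermonde formula. Hence

$$h_m=\tfrac12\log\sum_{0\le i\le m/2}(2i+1)B_i=n\,\varphi(m/n)+O(\log n),$$

where

$$\varphi(t)=\tfrac14\bigl[(1+t)\log(1+t)+(1-t)\log(1-t)\bigr].$$

By (4.4) and (4.11), the same asymptotic formula holds for Gaussian $r_0$ with probability at least $1-1/n$.

Fix $0<s<t<1$ and an even number of cycles, and let $m=\lfloor tn\rfloor$ and $j=\lfloor sn\rfloor$. As $n\to\infty$, the logarithmic reduction per step converges in probability to

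$$\frac{\varphi(t)}t\quad\text{for }(m,m,\dots),\qquad\frac{2\varphi(t)-\varphi(t-s)}{t+s}\quad\text{for }(m,j,m,j,\dots).$$

The second value is larger for every $s$, because $\varphi$ is strictly convex and $\varphi(0)=0$. As $t\to0$ we have $\varphi(t)\sim t^2/4$. The best ratio $s/t$ then tends to $\sqrt2-1$, and the ratio of the two rates tends to $4-2\sqrt2\approx1.17$.

*Example 2.* The schedule $(2j,j,3j,j)$ is obtained from $(3j,3j,j)$ by adding one restart and keeping all the others. The rule gives the logarithmic reductions

$$2h_{3j}+h_j\quad\text{for }(3j,3j,j),\qquad 2h_{3j}+h_{2j}-h_j\quad\text{for }(2j,j,3j,j).$$

Take the matrix of Example 1, a Gaussian $r_0$, and $j=\lfloor sn\rfloor$ with $0<s<1/3$. With probability at least $1-1/n$, the extra restart makes the final residual *smaller* by the exponentially large factor

$$\exp\bigl(n[\varphi(2s)-2\varphi(s)]+O(\log n)\bigr).$$

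*Example 3.* Neither the randomness nor the dependence on the separation can be omitted from Theorem 1. For $A=\operatorname{diag}(1,2,3)$ and $r_0=(\sqrt3,1,1)^T$, the first harmonic Ritz value is $2$. The schedule $(1,2)$ then ends with a zero residual, although $\rho_1,\rho_2>0$.

Next let the eigenvalues be $\pm1$ and $\pm(1+\epsilon)$, fix any $r_0$ without zero entries, and let $\epsilon\to0$. Then $\|r_1\|$ stays bounded away from zero. The polynomial $1-t^2$ gives $\|r_2\|=O(\epsilon)$, and Lagrange interpolation gives $1/\|r_3\|=O(1/\epsilon)$. For the second cycle of the schedule $(2,1)$, the rule predicts the factor $\rho_2=O(\epsilon)$. The true factor is at least $\rho_3$, which stays bounded away from zero. An error of order $\log\chi$ in (4.2) is therefore unavoidable.
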